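# The determinant criterion as a likelihood: finite-sample Bayesian selection of multiresponse nonlinear regression models with unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations of $d$ responses, $n\ge d+3$, with Gaussian errors whose covariance matrix is unknown and unrestricted. The determinant of the residual cross-product matrix, raised to the power $-(n-d-1)/2$, is shown to obey the moment bounds of a likelihood, whatever the regression function. The number $n-d-1$ cannot be increased. For any model and any proper prior on its regression parameters, this gives tests and confidence regions valid in finite samples. With the exponent halved, it gives a selection rule that satisfies an oracle inequality for the expected logarithmic utility of the regression function at the design points. The inequality has a universal constant, has $n-d-1$ in place of the sample size, and contains no term for the $d(d+1)/2$ covariance parameters. The order $n-d$ is optimal for selection among finitely many regression functions. By contrast, the maximum likelihood estimate and the classical noninformative posteriors can cease to exist once the number of regression parameters exceeds $n-d$.

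**Keywords:** multiresponse nonlinear regression; determinant criterion; Bayesian model selection; expected utility; oracle inequality; unknown covariance

## 1. Introduction

When several responses are measured together and their covariance is unknown, a regression model is usually fitted by minimizing the determinant $\Delta$ of the residual cross-product matrix. Box and Draper [1] derived this criterion from the marginal posterior $\Delta^{-n/2}$. Inference based on it relies on approximations [2, 3] or on limit theorems in fixed dimension [4]. Rossi and Vila [5] used it to compare nonlinear models, neural networks among them, by expected logarithmic utility. They sought a procedure that is insensitive to the prior and remains usable with many parameters. Their analysis puts a flat prior on the precision matrix, and it is asymptotic for a fixed model.

The unknown covariance is the obstacle to a finite-sample theory. Posterior limit theorems are available for linear regression functions when the number $d$ of responses grows more slowly than $n$ [6–8]. General bounds for tempered posteriors and penalized likelihoods [9–11] allow nonlinear models, but they apply to the mean and the covariance jointly. A joint analysis pays for $d(d+1)/2$ extra parameters. The squared rate in [7], for example, contains $d^2\log n/n$, and is uninformative once $d$ reaches $\sqrt n$. For a single response, an unknown variance has been handled nonasymptotically in collections of linear models [12, 13].

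Tests meet the same difficulty. Universal inference [14] pays for estimating the nuisance parameter. Right Haar priors avoid this cost [15], but they require both hypotheses to be invariant under a group acting on the responses. A general nonlinear model has no such invariance.

We show that the covariance can be eliminated without invariance and without estimating it. Put $\nu=n-d-1$, and let $\mu_o$ be the true mean matrix. Our central result is that, for Gaussian errors of any covariance $\Sigma$, any mean matrix $\mu$ and any integer $1\le k\le\nu$,

$$
\mathrm E\left(\frac{\Delta(\mu_o)}{\Delta(\mu)}\right)^{k/2}
\le\det\left(I+\Big(1-\frac k\nu\Big)\frac{\Sigma^{-1}(\mu-\mu_o)'(\mu-\mu_o)}{n}\right)^{-k/2}.
\tag{1}
$$

For $k=\nu$ the expectation is at most one, as it is for a likelihood ratio. For smaller $k$ it decays like the Hellinger transform of an experiment with $\nu$ observations. Methods designed for a known covariance can therefore be applied directly to the determinant. The exponent $\nu$ corresponds to a flat prior on the covariance matrix, where [5] takes a flat prior on its inverse.

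The proof uses a matrix form of Newton's theorem on the potential of a spherical shell. The kernel $\det(X'X)^{-\nu/2}$ is known in another role, as a superharmonic shrinkage prior [16, 17]. Its representation through random projections belongs to the theory of Riesz potentials on matrix spaces [18], and Lemma 4.1 below should be read in that tradition. To our knowledge, inequality (1) and its statistical consequences are new. The passage from a moment bound to an oracle inequality follows [9, 10].

Sections 2 and 3 fix the framework, the utility and the posteriors. Section 4 establishes (1) and derives tests and confidence regions. Section 5 contains the oracle inequality, a lower bound, and the threshold at which the classical procedures break down. Section 6 treats neural networks and seemingly unrelated regressions. The longer proofs are collected in Appendix A.

## 2. Multiresponse framework

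The observations are $y_i=f_o(x_i)+\varepsilon_i\in\mathbb R^d$, $i=1,\dots,n$. Except in Corollary 5.2, the design points $x_i$ are fixed. Stacking the observations as rows gives the $n\times d$ matrix equation

$$
Y=\mu_o+\varepsilon .
$$

The competing models $M^j$ form a finite or countable family. Model $M^j$ has a regression function $f_j(x,\theta)$, $\theta\in\Theta_j$, and $F_j(\theta)$ denotes the matrix with rows $f_j(x_i,\theta)'$. None of the models need be correct. The index $j$ is omitted when a single model is discussed.

We use the following notation:

- $\nu=n-d-1$ and $\kappa=\min(n/\nu,\,2e)$.
- $\Delta(\mu)=\det[(Y-\mu)'(Y-\mu)]$ for any $n\times d$ matrix $\mu$, and $S=\varepsilon'\varepsilon$.
- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\prec$, $\preceq$ refer to the order of symmetric matrices.
- $\mathcal V_{n,k}$ is the set of $n\times k$ matrices with orthonormal columns.
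- $\mathcal K(\rho,\pi)$ is the Kullback–Leibler divergence.

The assumptions, denoted together by $\mathcal H$, are:

$H_1$ The $\varepsilon_i$ are independent $\mathcal N_d(0,\Sigma)$, with $\Sigma$ positive definite and unknown.

$H_2$ $n\ge d+3$, that is, $\nu\ge2$.

$H_3$ Each $F_j$ is measurable. Each model has a proper prior $\pi_j$ on $\Theta_j$ and a weight $w_j>0$, with $\sum_jw_j\le1$. Neither depends on $Y$.

Some statements need only a weaker form of $H_1$, which also covers matrix Student errors:

$H_1'$ $O\varepsilon$ has the law of $\varepsilon$ for every orthogonal $n\times n$ matrix $O$, and $S$ is almost surely nonsingular.

## 3. Expected utility and determinant posteriors

### 3.1. *Utility of a regression function*

Suppose new responses at the design points are predicted by the densities $\mathcal N_d(\mu_i,\Gamma)$. The average expected logarithmic score is largest at $\Gamma=\Sigma+(\mu-\mu_o)'(\mu-\mu_o)/n$. Its maximum $U(\mu)$ satisfies

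$$
U(\mu_o)-U(\mu)=\tfrac12L(\mu),\qquad
L(\mu)=\log\det\left(I+\frac{\Sigma^{-1}(\mu-\mu_o)'(\mu-\mu_o)}n\right).
\tag{2}
$$

We take $L$ as the loss. It measures the part of the expected utility that is due to the regression function. For small errors it is close to the generalized least squares loss $\|(\mu-\mu_o)\Sigma^{-1/2}\|^2/n$, which is also an upper bound for it.

Since $(A+B)'(A+B)\preceq2A'A+2B'B$ and $\log\det$ is concave,

$$
L(\mu)\le2L(\tilde\mu)+\frac2n\|(\mu-\tilde\mu)\Sigma^{-1/2}\|^2 .
\tag{3}
$$

Multiplying $Y$ and all mean matrices on the right by $\Sigma^{-1/2}$ changes neither $L$ nor ratios of determinants. Proofs may therefore assume $\Sigma=I$.

### 3.2. *A family of posteriors*

For $k>0$ define

$$
m_{j,k}=\int\Delta(F_j(\theta))^{-k/2}\pi_j(\mathrm d\theta),\qquad
\Pi_{j,k}(\mathrm d\theta)=\frac{\Delta(F_j(\theta))^{-k/2}}{m_{j,k}}\,\pi_j(\mathrm d\theta).
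\tag{4}
$$

When $k>d-1$, these are the evidence, up to a common constant, and the marginal posterior under the prior $\pi_j(\mathrm d\theta)\det(\Sigma)^{(\nu-k)/2}\mathrm d\Sigma$. Three values are of special interest.

| Prior on the covariance | $k$ |
|---|---|
| flat in $\Lambda=\Sigma^{-1}$, as in [5, Equation (11)] | $n+d+1$ |
| Jeffreys, as in [1] | $n$ |
| flat in $\Sigma$ | $n-d-1$ |

For every positive integer $k$, including $k\le d-1$,

$$
\Delta(\mu)^{-k/2}=(2\pi)^{-dk/2}\int_{\mathbb R^{d\times k}}\exp\{-\tfrac12\|(Y-\mu)A\|^2\}\,\mathrm dA .
$$

Thus $\Pi_{j,k}$ is the marginal of a law on $(\theta,\Lambda)$, with $\Lambda=AA'$. It can be targeted by a hybrid Gibbs–Hastings scheme like that of [5], whose Wishart step now has $k$ degrees of freedom.

## 4. Moments of the determinant ratio

### 4.1. *An exact identity*

For $V\succeq0$ and $a\ge0$, let $\det_+(I-S^{-1}V)^a$ equal $\det(I-S^{-1}V)^a$ if $V\prec S$, and zero otherwise.

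**Lemma 4.1** *Assume $H_1'$ and $H_2$. Fix $\mu$ and an integer $1\le k\le\nu$, and put $D=\mu-\mu_o$. Let $H$ be uniform on $\mathcal V_{n,k}$ and independent of $\varepsilon$. Then*

$$
\mathrm E\left[\left(\frac{\Delta(\mu_o)}{\Delta(\mu)}\right)^{k/2}\,\middle|\,S\right]
=\mathrm E_H\Big[{\det}_+(I-S^{-1}D'HH'D)^{(\nu-k)/2}\Big].
\tag{5}
$$

*In particular, for $k=\nu$ the left side equals $P(D'HH'D\prec S\mid S)$. It is at most one, and it equals one when $D'D\prec S$.*

The idea is that $\Delta(\mu)^{-k/2}$ is proportional to the density at zero of $k$ random contrasts of the residuals. When $k=\nu$, the same contrasts of the errors are, given $S$, uniformly distributed on a matrix ellipsoid, and a shift cannot increase their density. For $d=1$ this is Newton's theorem.

### 4.2. *The likelihood-ratio inequality*

**Theorem 4.2** *Assume $H_1$ and $H_2$. For every $\mu$ and every integer $1\le k\le\nu$, inequality (1) holds. Consequently, with $\beta=k/\nu$,*

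$$
\mathrm E\left(\frac{\Delta(\mu_o)}{\Delta(\mu)}\right)^{\beta\nu/2}
\le\exp\Big\{-\frac{\beta(1-\beta)}2\,\nu L(\mu)\Big\}.
\tag{6}
$$

*Proof* Take $\Sigma=I$. The case $\beta=1$ is contained in Lemma 4.1, so let $\beta<1$.

The Wishart density of $S$ is proportional to $\det(S)^{\nu/2}e^{-\operatorname{tr}S/2}$. For $V\succeq0$, the translation $S\mapsto S-V$ therefore gives

$$
\mathrm E\,{\det}_+(I-S^{-1}V)^{\nu/2}=e^{-\operatorname{tr}V/2}.
$$

Apply this with $V=D'HH'D$. By (5) and the concavity of $t\mapsto t^{1-\beta}$, the left side of (6) is at most

$$
\mathrm E_H\exp\Big\{-\frac{1-\beta}2\operatorname{tr}(D'HH'D)\Big\}.
$$

Let $G$ be an $n\times k$ standard Gaussian matrix, and realize $H$ as $G(G'G)^{-1/2}$. Then $H$ is independent of $G'G$, so $\mathrm E[GG'\mid H]=nHH'$. By Jensen's inequality the last display is at most

$$
\mathrm E\exp\Big\{-\frac{1-\beta}{2n}\|G'D\|^2\Big\}
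=\det\Big(I+\frac{1-\beta}nD'D\Big)^{-k/2}.
$$

This is (1). Inequality (6) follows from $\log(1+(1-\beta)t)\ge(1-\beta)\log(1+t)$ for $t\ge0$. ■

If $\Sigma$ were known, the $\beta$th moment of the likelihood ratio would be exactly $\exp\{-\beta(1-\beta)\|D\Sigma^{-1/2}\|^2/2\}$. Inequality (6) has the same form, with $\nu L(\mu)$ in place of the squared distance.

The exponent $\nu$ is the largest possible.

**Proposition 4.3** *Assume $H_1$ and $H_2$. For every real $k>\nu$ there are matrices $\mu$ arbitrarily close to $\mu_o$ such that $\mathrm E(\Delta(\mu_o)/\Delta(\mu))^{k/2}>1$.*

To deal with approximation error we also need a bound in the opposite direction.

**Lemma 4.4** *Assume $H_1$ and $H_2$. For every $\mu$,*

$$
\mathrm E\log\frac{\Delta(\mu)}{\Delta(\mu_o)}\le\log\mathrm E\frac{\Delta(\mu)}{\Delta(\mu_o)}\le\kappa L(\mu).
\tag{7}
$$

### 4.3. *Application to tests and confidence regions*

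Take one model with prior $\pi$, and let $m_\nu$ be its evidence (4) for $k=\nu$. For $0<\alpha<1$ put

$$
C_\alpha=\{\mu:\ \Delta(\mu)^{-\nu/2}>\alpha\,m_\nu\}.
$$

**Corollary 4.5** *Under $H_1'$, $H_2$ and $H_3$, all the posteriors $\Pi_k$, $k=1,\dots,\nu$, are almost surely proper, and*

$$
P(\mu_o\in C_\alpha)\ge1-\alpha .
$$

*Under $H_1$, let $R=\inf_\rho\{\frac{\kappa\nu}2\int L(F(\theta))\rho(\mathrm d\theta)+\mathcal K(\rho,\pi)\}$, the infimum being over probability measures on $\Theta$. Then for every fixed $\mu$ and $r>0$,*

$$
P(\mu\in C_\alpha)\le\frac{R+1}r+\Big(\frac{e^r}\alpha\Big)^{1/2}e^{-\nu L(\mu)/9}.
\tag{8}
$$

If a model is correct, $\{\theta:F(\theta)\in C_\alpha\}$ is a confidence region for its parameter. Rejecting a null model when it does not meet $C_\alpha$ is a test of level at most $\alpha$. Both statements hold for every $\Sigma$, with no smoothness or identifiability condition. By (8), a false mean is excluded with high probability once $\nu L(\mu)$ is large compared with $R+1+\log(1/\alpha)$.

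## 5. Model selection in finite samples

### 5.1. *An oracle inequality*

Fix an integer $1\le k<\nu$, and select an index $\hat\jmath$ maximizing $w_jm_{j,k}$. By Lemma 4.1, $\sum_jw_jm_{j,k}$ is almost surely finite, so the maximum is attained. We measure the result by the mean loss under the selected posterior,

$$
\mathcal R_k=\mathrm E\int L(F_{\hat\jmath}(\theta))\,\Pi_{\hat\jmath,k}(\mathrm d\theta).
$$

**Theorem 5.1** *Under assumptions $\mathcal H$, for every $\mu_o$ and $\Sigma$,*

$$
\mathcal R_k\le\frac1{1-k/\nu}\,\inf_{j,\rho}\left\{\kappa\int L(F_j(\theta))\rho(\mathrm d\theta)+\frac2k\Big(\mathcal K(\rho,\pi_j)+\log\frac1{w_j}\Big)\right\},
\tag{9}
$$

*where $\rho$ ranges over the probability measures on $\Theta_j$. In particular, for $k=\lfloor\nu/2\rfloor$,*

$$
\mathcal R_k\le12\,\inf_{j,\rho}\left\{\int L(F_j(\theta))\rho(\mathrm d\theta)+\frac{\mathcal K(\rho,\pi_j)+\log(1/w_j)}{n-d-1}\right\}.
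\tag{10}
$$

The right side of (10) has the form of the resolvability index for a known covariance [9, 10], with $n-d-1$ observations instead of $n$. The rule uses no information about $\Sigma$. The bound holds even when $d/n$ tends to one, where an unrestricted $\Sigma$ cannot be estimated consistently. When $d/n$ and $k/\nu$ are small, the constant in front of the approximation error in (9) is close to one.

With a single model, Theorem 5.1 is a contraction bound for its posterior. With point-mass priors, it is a bound for the penalized determinant criterion.

The utility in [5] is averaged over a new random design point. The theorem extends to that setting under a boundedness condition.

**Corollary 5.2** *Let the $x_i$ be i.i.d. and independent of the errors. Assume $\mathcal H$, with priors and weights that do not depend on the design and with jointly measurable $f_j$. Put $z_j(x,\theta)=\Sigma^{-1/2}(f_j(x,\theta)-f_o(x))$, and suppose $\|z_j(x,\theta)\|^2\le\tau$ for all $j,x,\theta$. Then (9) and (10) hold with $L(F_j(\theta))$ replaced on both sides by*

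$$
\bar L_j(\theta)=\log\det\big(I+\mathrm E_x[z_j(x,\theta)z_j(x,\theta)']\big),
$$

*and with their right sides multiplied by $1+\tau/2$.*

### 5.2. *Optimality of the effective sample size*

Suppose the truth is one of $J$ given mean matrices. By (10), the candidate with the smallest determinant has expected loss at most $12\log J/\nu$. With a known covariance the rate would be $\log J/n$. The difference is unavoidable.

**Theorem 5.3** *Assume $H_1$ and $H_2$, and let $4\le J\le e^{n/8}$. There are mean matrices $\mu^1,\dots,\mu^J$ such that every rule $\hat\jmath$, randomized or not, satisfies*

$$
\max_{\mu_o\in\{\mu^1,\dots,\mu^J\}}\ \sup_\Sigma\ \mathrm E\,L(\mu^{\hat\jmath})\ge\frac14\log\Big(1+\frac{\log J}{8(\nu+2)}\Big).
$$

In this range of $J$, uniformly consistent selection is therefore possible if and only if $\log J/(n-d)\to0$. When also $\log J\le\nu$, the minimax risk over the hardest family of $J$ candidates has exact order $\log J/(n-d)$.

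### 5.3. *The threshold for the classical procedures*

Theorem 5.1 does not restrict the number $s$ of regression parameters. The situation is different for maximum likelihood and for the first two priors in the table of Section 3.2.

**Proposition 5.4** *Assume $H_1$ and $H_2$. Let $\Theta\subset\mathbb R^s$ be open, let $F$ be infinitely differentiable, and let $\pi$ have a positive continuous density. Let $\mathcal D$ be the event that $\Delta(F(\theta))=0$ for some $\theta$.*

*(i) If $n\ge s+d$, then $P(\mathcal D)=0$.*

*(ii) If, for some unit vector $v$, the derivative of $\theta\mapsto F(\theta)v$ has rank at least $n-d+1$ at some point, then $P(\mathcal D)>0$.*

*(iii) On $\mathcal D$ the likelihood is unbounded, and almost surely $m_k=\infty$ for every real $k\ge n-d+1$.*

The condition in (ii) can be met, even by a linear model, as soon as $n<s+d$. When $s+d$ stays below $n$ by a fixed fraction, the maximum likelihood estimate behaves well. To state this, consider the Lipschitz condition

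$$
n^{-1/2}\|(F(\theta)-F(\tilde\theta))\Sigma^{-1/2}\|\le K\|\theta-\tilde\theta\|_\infty .
\tag{11}
$$

**Proposition 5.5** *Assume $H_1$ and $H_2$. Let the model be correct, with $\Theta=[-B,B]^s$ and $s\ge1$, and let (11) hold on $\Theta$. Suppose $s+d\le(1-\eta)n$ for some $0<\eta<1$, and let $0<\alpha<1$. With probability at least $1-\alpha-2e^{-n}$, the determinant has no zero on $\Theta$ and each of its minimizers $\hat\theta$ satisfies*

$$
L(F(\hat\theta))\le\frac C\nu\Big(\frac s\eta\log\{n(1+BK)\}+\log\frac1\alpha\Big),
$$

*where $C$ is a numerical constant.*

## 6. Two case studies

Both examples use the following form of Theorem 5.1.

**Corollary 6.1** *Assume $\mathcal H$. Suppose each $\Theta_j\subset\mathbb R^{s_j}$ contains a cube $Q_j$ of side at least one, on which (11) holds with constant $K_j$ and $\pi_j$ has density at least $b_j^{-s_j}$. Then for $k=\lfloor\nu/2\rfloor$,*

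$$
\mathcal R_k\le\inf_j\left\{24\inf_{\theta\in Q_j}L(F_j(\theta))+\frac{12}\nu\Big(s_j\log\{b_j(1+K_j\sqrt\nu)\}+\log\frac1{w_j}+2\Big)\right\}.
$$

*Proof* Given $\theta\in Q_j$, let $\rho$ be uniform on a subcube of side $h=(1+K_j\sqrt\nu)^{-1}$ containing $\theta$. Then $\mathcal K(\rho,\pi_j)\le s_j\log(b_j/h)$. By (3), the loss on the subcube is at most $2L(F_j(\theta))+2/\nu$. Now apply (10). ■

### 6.1. *Multi-output neural networks*

A feedforward network with a Lipschitz activation and weights in a cube satisfies (11). Corollary 6.1 therefore applies to any countable list of architectures with uniform priors. Redundant units and singular information matrices play no role, and no network needs to contain the true function.

Up to a constant, the selected network attains the best trade-off between approximation error and $s_j/(n-d-1)$ times a logarithm. Apart from defining the loss, the covariance enters the bound only through the signal-to-noise constant $K_j$, inside that logarithm.

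For the soil data of [5], $n=370$ and $d=6$. The prescribed values are $k=363$ for tests and $k=181$ for selection.

### 6.2. *Seemingly unrelated regressions with many equations*

Let $d=\lfloor n/2\rfloor$, and give each response two regressors of its own, so that $s=2d$. Suppose the regressors together span a subspace $V\subset\mathbb R^n$ of dimension at least $n-d+1$, as they do generically. Put independent standard Gaussian priors on the coefficients.

The condition $Yv\in V$ imposes at most $d-1$ linear constraints on $v\in\mathbb R^d$. Almost surely it has a solution with no zero coordinate. For such a $v$, the vector $F(\theta)v$ ranges over all of $V$, so the determinant vanishes at some $\theta$. By Proposition 5.4, the likelihood is almost surely unbounded, and the posteriors with $k=n$ and $k=n+d+1$ are improper. This happens although each equation has only two coefficients for $n$ observations.

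Suppose now that the model is correct, that the regressors and true coefficients are bounded, and that the smallest eigenvalue of $\Sigma$ is at least $n^{-c}$ for a fixed $c$. With $k=\lfloor\nu/2\rfloor$, Corollary 6.1 gives a loss per response of

$$
\mathcal R_k/d=O(\log n/n).
$$

## 7. Conclusion

For Gaussian multiresponse regression with $n\ge d+3$, the function $\Delta^{-(n-d-1)/2}$ can be used as a likelihood for the regression function alone. It gives valid tests for arbitrary nonlinear models. After tempering, it gives a selection rule whose risk is governed by the regression parameters and the effective sample size $n-d-1$. This remains true beyond the threshold $n=s+d$, where maximum likelihood and the usual posteriors can fail to exist.

The results have limits. The selection rule uses the evidence (4), and nothing is claimed for the leave-one-out criterion of [5]. The loss (2) assesses the regression function; a complete predictive density must also estimate the covariance. The random-design bound requires bounded standardized errors of the regression functions. Extensions to independent non-Gaussian errors, and the computing time needed to sample from (4), are left open.

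## Appendix A: Proofs

Throughout, $Z(\mu)=\log(\Delta(\mu)/\Delta(\mu_o))$.

### A.1 *Proof of Lemma 4.1*

We use one classical fact [19, Chapter 7]. If $k+d\le n$, a $k\times d$ block $U$ of a uniform $n\times n$ orthogonal matrix has density

$$
g(U)=c\,\det(I-U'U)^{(n-k-d-1)/2}\,\mathbf 1\{U'U\prec I\}.
$$

Here the exponent is $(\nu-k)/2\ge0$. Hence $g\le g(0)=c$, and $g$ is nonincreasing along rays from the origin.

Condition on $S$. By $H_1'$, $\varepsilon=QS^{1/2}$ with $Q$ uniform on $\mathcal V_{n,d}$. Put $A=DS^{-1/2}$, $X=Q-A$ and $W=X'X$. Then $\Delta(\mu)/\Delta(\mu_o)=\det W$.

We first remove two null events.

- The polynomial $Q\mapsto\det W$ is nonzero when $-Q$ is a polar factor of $A$.
- The polynomial $H\mapsto\det(I-A'HH'A)$ is nonzero when $H'A=0$. Such an $H$ exists because $k\le n-d$.

Both Stiefel manifolds are connected and analytic, so both polynomials are almost surely nonzero. Thus $W$ is almost surely nonsingular, and $g$ is almost surely continuous at $H'A$.

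Let $B_t$ be the Euclidean ball of radius $t$ in $\mathbb R^{k\times d}$, and let $T$ be uniform on $B_1$, independently of the rest. We compute

$$
p(t)=P(H'X\in B_t)/\operatorname{vol}(B_t)
$$

in two ways.

Given $Q$, the matrix $H'X$ has the law of $UW^{1/2}$. Hence

$$
p(t)=\mathrm E\big[\det(W)^{-k/2}g(tTW^{-1/2})\big].
$$

By monotone convergence this tends to $c\,\mathrm E\det(W)^{-k/2}$ as $t\downarrow0$.

Given $H$, the matrix $H'Q$ has density $g$. Hence

$$
p(t)=\mathrm E\,g(H'A+tT).
$$

By dominated convergence this tends to $\mathrm E\,g(H'A)$. Equating the two limits and dividing by $c$ gives (5). The last assertion follows from $D'HH'D\preceq D'D$. ■

### A.2 *Proof of Proposition 4.3*

Take $\Sigma=I$, and let $D=\mu-\mu_o$ have only its first column $D_1$ nonzero. Let $P$ project onto the orthogonal complement of the last $d-1$ columns of $\varepsilon$. Its rank is $q=\nu+2$. Given $P$,

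$$
\frac{\Delta(\mu)}{\Delta(\mu_o)}=\frac{\|\zeta-b\|^2}{\|\zeta\|^2},
$$

where $\zeta$ is standard Gaussian in the range of $P$ and $b=PD_1$. Almost surely $0<\|b\|\le\|D_1\|$.

Let $\psi(t)$ be the mean of $\|x\|^{-k}$ over a sphere of radius $t$ in $\mathbb R^q$ centred at a unit vector. By rotational symmetry, the moment of interest given $P$ is $\mathrm E\,\psi(\|b\|/\|\zeta\|)$.

The Laplacian of $\|x\|^{-k}$ is $k(k-\nu)\|x\|^{-k-2}$. It is bounded below by a positive constant on $0<\|x\|\le2$. Therefore $\psi(t)\ge1+c_1t^2$ for $t<1$, with $c_1>0$. It follows that

$$
\mathrm E\,\psi(\|b\|/\|\zeta\|)\ge1-P(\|\zeta\|\le\|b\|)+c_1\|b\|^2\,\mathrm E\big[\|\zeta\|^{-2}\mathbf 1\{\|\zeta\|>\|b\|\}\big].
$$

The probability is $O(\|b\|^q)$, and $q>2$. The right side thus exceeds one for all sufficiently small $b\ne0$. Taking $D_1$ small proves the claim. ■

### A.3 *Proof of Lemma 4.4*

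The first inequality is Jensen's. For the second, take $\Sigma=I$. After a rotation of the responses, the columns $D_1,\dots,D_d$ of $D=\mu-\mu_o$ are orthogonal. Their squared norms $\omega_1,\dots,\omega_d$ are the eigenvalues of $D'D$.

Let $e_1,\dots,e_d$ be the columns of $\varepsilon$. In exterior algebra notation,

$$
\Delta(\mu)=\|(e_1-D_1)\wedge\dots\wedge(e_d-D_d)\|^2=\Big\|\sum_{\mathcal I\subset\{1,\dots,d\}}\xi_{\mathcal I}\Big\|^2,
$$

where $\xi_{\mathcal I}$ is the wedge product with factors $-D_i$ for $i\in\mathcal I$ and $e_i$ for $i\notin\mathcal I$.

Fix $\mathcal I$ of size $l$. Let $P$ project onto the orthogonal complement of $\{e_i:i\notin\mathcal I\}$. It is a uniform projection of rank $r=\nu+l+1$, independent of the columns $\varepsilon_{\mathcal I}$. We have

$$
\frac{\|\xi_{\mathcal I}\|^2}{\Delta(\mu_o)}=\frac{\det(D_{\mathcal I}'PD_{\mathcal I})}{\det(\varepsilon_{\mathcal I}'P\varepsilon_{\mathcal I})}.
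$$

Given $P$, the denominator is distributed as a product of independent chi-square variables with $r,r-1,\dots,r-l+1$ degrees of freedom [20, Section 3.2]. Its inverse has mean $\prod_{i=0}^{l-1}(\nu+i)^{-1}$.

The principal minors of order $l$ of $P$ sum to $\binom rl$. By rotational invariance, the numerator therefore has mean $\binom rl\binom nl^{-1}\prod_{i\in\mathcal I}\omega_i$. Hence

$$
\mathrm E\frac{\|\xi_{\mathcal I}\|^2}{\Delta(\mu_o)}=c_l\prod_{i\in\mathcal I}\omega_i,\qquad
c_l=\prod_{i=0}^{l-1}\frac{\nu+i+2}{(\nu+i)(n-i)}.
$$

The cross terms $\langle\xi_{\mathcal I},\xi_{\mathcal J}\rangle/\Delta(\mu_o)$, $\mathcal I\ne\mathcal J$, are integrable by the Cauchy–Schwarz inequality. Each changes sign when $e_i$ is replaced by $-e_i$, for an $i$ in exactly one of the two sets. They therefore have mean zero.

We bound $c_l$ in two ways.

- Since $n-i\ge\nu+2$ and $(\nu+i+2)/(\nu+i)\le(\nu+2)/\nu$, we have $c_l\le\nu^{-l}$.
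- Since $(\nu+2)/\nu\le2$ and $\prod_{i<l}(n-i)\ge(n!)^{l/n}\ge(n/e)^l$, we have $c_l\le(2e/n)^l$.

Thus $c_l\le(\kappa/n)^l$. As $\kappa\ge1$,

$$
\mathrm E\frac{\Delta(\mu)}{\Delta(\mu_o)}\le\prod_{i=1}^d\Big(1+\frac{\kappa\omega_i}n\Big)\le e^{\kappa L(\mu)}.\qquad■
$$

### A.4 *Proof of Corollary 4.5*

For an integer $1\le k\le\nu$ put

$$
N_k=\Delta(\mu_o)^{k/2}m_k=\int e^{-kZ(F(\theta))/2}\pi(\mathrm d\theta).
$$

Then $N_k>0$, and $\mathrm EN_k\le1$ by Lemma 4.1 and Tonelli's theorem. This proves propriety. Moreover $\mu_o\notin C_\alpha$ means $N_\nu\ge1/\alpha$, so Markov's inequality gives the coverage.

Now assume $H_1$. Let $\rho$ be such that $\int L(F(\theta))\rho(\mathrm d\theta)$ and $\mathcal K(\rho,\pi)$ are finite. Lemmas 4.4 and 4.1 give

$$
\mathrm EZ^+\le\log(1+\mathrm Ee^Z)\le\log2+\kappa L,\qquad
\mathrm EZ^-\le\frac2k\mathrm Ee^{-kZ/2}\le\frac2k .
$$

So $Z$ is integrable jointly in the data and in $\theta\sim\rho$. Jensen's inequality gives

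$$
-\log N_k\le\frac k2\int Z\,\mathrm d\rho+\mathcal K(\rho,\pi).
$$

Taking expectations and using (7),

$$
-\mathrm E\log N_k\le\frac{\kappa k}2\int L(F(\theta))\rho(\mathrm d\theta)+\mathcal K(\rho,\pi).
\tag{A1}
$$

In particular $\mathrm E\log N_\nu\ge-R$. Since $\mathrm E(\log N_\nu)^+\le1$, we get $\mathrm E(\log N_\nu)^-\le R+1$. Hence $P(N_\nu\le e^{-r})\le(R+1)/r$.

Outside this event, $\mu\in C_\alpha$ implies $e^{-\nu Z(\mu)/2}>\alpha e^{-r}$. Apply Markov's inequality and (6) with $k=\lfloor\nu/2\rfloor$. Then $1/3\le\beta\le1/2$ and $\beta(1-\beta)\ge2/9$, which gives (8). ■

### A.5 *Proof of Theorem 5.1*

Put $a=k(1-k/\nu)/2$. With $Z$ and $L$ evaluated at $F_j(\theta)$, define

$$
N_j=\int e^{-kZ/2}\,\mathrm d\pi_j,\qquad
T_j=\int e^{aL-kZ/2}\,\mathrm d\pi_j,\qquad
T=\sum_jw_jT_j .
$$

By (6), $\mathrm ET\le1$, and hence $\mathrm E\log T\le0$.

The index $\hat\jmath$ maximizes $w_jN_j$. By Jensen's inequality, for every fixed $j$,

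$$
a\int L\,\mathrm d\Pi_{\hat\jmath,k}\le\log\int e^{aL}\,\mathrm d\Pi_{\hat\jmath,k}
=\log\frac{w_{\hat\jmath}T_{\hat\jmath}}{w_{\hat\jmath}N_{\hat\jmath}}
\le\log T-\log N_j+\log\frac1{w_j}.
$$

Take expectations, apply (A1) to model $j$, and divide by $a$. This gives (9).

For $k=\lfloor\nu/2\rfloor$ we have $1-k/\nu\ge1/2$, $k\ge\nu/3$ and $\kappa<6$. This gives (10). ■

### A.6 *Proof of Corollary 5.2*

Fix $j$ and $\theta$. Write $z_i=z_j(x_i,\theta)$, $M=\mathrm E z_iz_i'$, $u=1-k/\nu$ and $\gamma=(1+\tau/2)^{-1}$.

For $t\ge0$ we have $(1+t)^{k/2}\ge1+\frac k2\frac t{1+t}$. Since $k+2\le n$, it follows for $0\le t\le\tau/n$ that

$$
(1+t)^{-k/2}\le1-\frac{kt/2}{1+(k+2)t/2}\le1-\frac{\gamma kt}2 .
$$

Let $A\succeq I$ be fixed, and take $t=u\,z_i'A^{-1}z_i/n$. Then

$$
\begin{aligned}
\mathrm E\det\Big(A+\frac unz_iz_i'\Big)^{-k/2}
&\le\det(A)^{-k/2}\exp\Big\{-\frac{\gamma ku}{2n}\operatorname{tr}(A^{-1}M)\Big\}\\
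&\le\det\Big(A+\frac{\gamma u}nM\Big)^{-k/2}.
\end{aligned}
$$

Apply (1) given the design, and then this inequality successively for $i=n,\dots,1$. We obtain

$$
\mathrm Ee^{-kZ/2}\le\det(I+\gamma uM)^{-k/2}\le e^{-\gamma ku\bar L_j(\theta)/2}.
$$

Also, by (7) and concavity of $\log\det$, $\mathrm EZ\le\kappa\,\mathrm EL\le\kappa\bar L_j(\theta)$. The proof in A.5 now applies with $\bar L$ in place of $L$ and $\gamma a$ in place of $a$. ■

### A.7 *Proof of Theorem 5.3*

Take a maximal subset of $\{0,1\}^n$ with pairwise Hamming distances at least $n/4$. By Hoeffding's inequality it has at least $e^{n/8}$ elements. Put $\delta=\log J/(8(\nu+2))$. Multiplying $J$ of these elements by $2\sqrt\delta$ gives vectors $u^1,\dots,u^J$ with

$$
n\delta\le\|u^a-u^b\|^2\le4n\delta\qquad(a\ne b).
$$

Let $\mu^a$ have first column $u^a$ and all other columns zero.

For $\gamma\in\mathbb R^{d-1}$, let $\Sigma_\gamma$ be the covariance of $(\zeta+\gamma'\xi,\xi)$, where $(\zeta,\xi)$ is standard Gaussian in $\mathbb R\times\mathbb R^{d-1}$. The first diagonal entry of $\Sigma_\gamma^{-1}$ is one. Every wrong selection therefore has loss at least $\log(1+\delta)$, whatever $\gamma$.

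Draw $\gamma$ from $\mathcal N(0,t^2I)$, and let $P_a$ be the resulting law of $Y$ when the mean is $\mu^a$. The matrix $Y_2$ of the last $d-1$ columns is standard Gaussian. Given $Y_2$, the first column is $\mathcal N(u^a,I+t^2Y_2Y_2')$.

As $t\to\infty$, the matrix $(I+t^2Y_2Y_2')^{-1}$ decreases to a uniform projection of rank $\nu+2$. Hence

$$
\mathcal K(P_a,P_b)\longrightarrow\frac{\nu+2}{2n}\|u^a-u^b\|^2\le\frac14\log J .
$$

For $d=1$ there is no $\gamma$, and this formula holds without the limit.

By Fano's inequality [21, Chapter 2], the average error probability is at least

$$
1-\frac{\max_{a,b}\mathcal K(P_a,P_b)+\log2}{\log J}.
$$

For $J\ge4$ its limit is at least $1/4$. The supremum over $a$ and $\gamma$ dominates the average, which proves the theorem. ■

### A.8 *Proof of Proposition 5.4*

Write $R(\theta)=Y-F(\theta)$. For a unit vector $v\in\mathbb R^d$, put $G_Y(\theta,v)=R(\theta)v\in\mathbb R^n$. The event $\mathcal D$ occurs exactly when $G_Y$ has a zero.

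The map $(Y,\theta,v)\mapsto G_Y(\theta,v)$ is a smooth submersion, because $Y\mapsto Yv$ is onto. By the parametric transversality theorem [22, Chapter 2], zero is a regular value of $G_Y$ for almost every $Y$.

(i) The domain of $G_Y$ has dimension $s+d-1$. If this is less than $n$, a regular value is not attained.

(ii) Let the rank condition hold at $(\theta_1,v)$. Choose a matrix $R_1$ with $R_1v=0$ whose column space, together with the range of the derivative, spans $\mathbb R^n$. This is possible because that range has codimension at most $d-1$.

For $Y_1=F(\theta_1)+R_1$, the point $(\theta_1,v)$ is a regular zero of $G_{Y_1}$. By the implicit function theorem, $G_Y$ has a zero for every $Y$ near $Y_1$. Since $Y$ has a positive density, $P(\mathcal D)>0$.

(iii) If $R(\theta)v=0$, the likelihood at the precision matrix $I+tvv'$ tends to infinity with $t$.

For a matrix $R$ of full column rank, Gaussian integration in polar coordinates gives

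$$
\det(R'R)^{-1/2}=\int\|Rv\|^{-d}\,\mathrm dv,
$$

where $\mathrm dv$ is the uniform probability on the unit sphere. Also $\det(R'R)^{1/2}\le\|R\|^{d-1}\|Rv\|$ for every unit $v$. So for $k\ge1$ and $\|R\|\le M$,

$$
\det(R'R)^{-k/2}\ge M^{-(d-1)(k-1)}\int\|Rv\|^{-(k+d-1)}\,\mathrm dv .
$$

This also holds for singular $R$, where the left side is infinite.

Near a regular zero of $G_Y$, the norm $\|R(\theta)\|$ is bounded and the prior density is bounded below. The $n$ components of $G_Y$ can be taken there as part of a coordinate system. The integral of $\|G_Y\|^{-(k+d-1)}$ over that neighbourhood therefore diverges when $k+d-1\ge n$. Hence $m_k=\infty$. ■

### A.9 *Proof of Proposition 5.5*

Take $\Sigma=I$, and put

$$
R(\theta)=Y-F(\theta),\qquad M=2n(1+BK),\qquad t=(9eM)^{-1/\eta}.
$$

By (11), for each $h>0$ there is a grid of at most $(1+BK\sqrt n/h)^s$ points of $\Theta$ whose mean matrices approximate every $F(\theta)$ within $h$.

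*The residual matrices are uniformly nonsingular.* By Gaussian concentration, $\|\varepsilon\|\le2n$ outside an event of probability at most $e^{-n}$. In that case $\|R(\theta)\|\le M$ on $\Theta$.

Take the grid with $h=t$, and a $(t/M)$-net of the unit sphere of $\mathbb R^d$. Together they give at most $(3M/t)^{s+d}$ pairs. If $\|R(\theta)v\|\le t$ for some $\theta$ and some unit $v$, then one of these pairs satisfies $\|R(\tilde\theta)\tilde v\|\le3t$.

For a fixed pair, $R(\tilde\theta)\tilde v$ is Gaussian with identity covariance, so this has probability at most $(3t)^n$. The union has probability at most

$$
(3M/t)^{(1-\eta)n}(3t)^n\le(9Mt^\eta)^n=e^{-n}.
$$

Thus, with probability at least $1-2e^{-n}$, every singular value of every $R(\theta)$ exceeds $t$.

*Reduction to a finite family.* Now take the grid with $h=t/(d\nu)$. Its size $N$ satisfies

$$
\log N\le C_1\frac s\eta\log\{n(1+BK)\}
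$$

for a numerical constant $C_1$. Let $\tilde\theta$ be a grid point approximating a minimizer $\hat\theta$.

On the event above, $\|R(\tilde\theta)v\|\le(1+1/(d\nu))\|R(\hat\theta)v\|$ for all $v$. Since the model is correct, $Z(F(\hat\theta))\le0$. Hence $Z(F(\tilde\theta))\le2/\nu$.

Apply (6) with $k=\lfloor\nu/2\rfloor$, Markov's inequality and a union bound. With probability at least $1-\alpha$, every grid point $\theta$ satisfies

$$
\tfrac12L(F(\theta))\le Z(F(\theta))+\frac6\nu\log\frac N\alpha .
$$

Therefore $L(F(\tilde\theta))\le(4+12\log(N/\alpha))/\nu$. Finally, (3) gives $L(F(\hat\theta))\le2L(F(\tilde\theta))+2h^2/n$, which is the stated bound. ■
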